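# The Block-Averaged Rule: Optimal Portfolio Choice with Many Assets and Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study treats portfolio choice under expected utility regret when the number of assets is proportional to the sample size $n$. Returns load on finitely many observed, possibly non-Gaussian factors. The residuals are Gaussian, with an unknown covariance that may contain pervasive latent factors. We construct one estimate of the return distribution that uses neither a prior, nor the utility, nor the feasible set. On a compact feasible set of any shape, maximizing the estimated expected utility is asymptotically Bayes optimal among all rules. This holds simultaneously for all priors that are close to rotation invariant outside a list of known directions. Precisely, the rule with $n$ observations matches the Bayes rule with $n-o(n)$ observations, and it matches the Bayes rule with $n$ observations for all but a vanishing fraction of sample sizes. On invariant feasible sets it is minimax in the same sense. Although the estimation error need not vanish, no optimizer can locate it, so the fitted mean and risk of the selected portfolio are asymptotically correct.

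## 1 Introduction

This study concerns an investor who allocates wealth among $K$ assets after observing $n$ return vectors, where $K$ is comparable to $n$ or exceeds it. The mean vector and covariance matrix then cannot be estimated consistently. An optimizer moves toward the directions in which the errors look most attractive, and the chosen portfolio performs worse than predicted (Michaud, 1989; El Karoui, 2010).

Investors respond by shrinking the estimates and by constraining the weights. The theory of optimal shrinkage, however, rests on the closed form of the unconstrained portfolio. It does not identify the best procedure under a ban on short sales, a limit on the number of holdings, or round lots.

Kato (2026) asks for a rule that is optimal among *all* rules, for a general utility and a possibly nonconvex feasible set, without knowledge of the prior under which it is evaluated. He obtains one when $K$ is fixed and the feasible set is a finite union of convex classes with interior optimizers. His argument needs a consistent maximum likelihood estimate. We ask the same question when no consistent estimate exists, so that the prior affects the decision at first order.

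### 1.1 Contributions

Our main result, Theorem 5.1, shows that estimation and optimization can still be separated. A single estimate, which needs one eigendecomposition, is optimal for all investors at once. Each investor maximizes estimated expected utility over their own feasible set. Competing rules may know the prior, the eigenvalues of the covariance matrix, and the distribution of the factors. We assume no convexity or smoothness of the feasible set, no uniqueness of the optimum, and no limiting spectral distribution.

The source of this optimality is Theorem 4.1. The estimate is accurate along any portfolio computed from it, although it need not be accurate in operator norm. The error is relative to the portfolio's own risk. Hence the theorem also gives an optimal minimum-variance portfolio under arbitrary constraints, including in markets with latent factors (Corollary 7.1).

The key step concerns sample eigenvectors. On a narrow, well-populated window of the sample spectrum, the likelihood carries almost no information about the direction of any one vector. We prove this by integration by parts on the orthogonal group, summed over many scales. No limit theorem from random matrix theory is used.

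The results have three limitations. The rule sets aside $o(n)$ observations, so we prove optimality at equal sample sizes for most $n$, rather than for every $n$. The error bound decreases only logarithmically. Finally, the prior must not carry much information about orientation. Proposition 5.4 shows that the exponent in this last condition cannot be improved.

### 1.2 Related Literature

**Decision theory for portfolios.** Kan and Zhou (2007) compute expected losses within families of mean–variance rules. Kato (2026) supplies the criterion we use, the goal of one rule for all priors, and the use of a vanishing fraction of the sample for an auxiliary step. His regrets tend to zero, while ours can remain of order one.

**Nonlinear shrinkage.** Ledoit and Péché (2011) and Ledoit and Wolf (2017) derive optimal eigenvalue shrinkage, the latter for unconstrained portfolios built from an independent signal. Under invariant priors, rotation-equivariant estimators are Bayes optimal in Frobenius loss (Bun et al., 2017; Pourkamali et al., 2023). That loss does not control the particular direction selected by an optimizer. Donoho and Ghorbani (2018) treat a worst-case loss for unconstrained problems in a spiked model.

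**Optimal spectral rules.** Lolas (2020), Kelly et al. (2023), and Lu et al. (2026) optimize over functions of the sample covariance in classification, portfolio choice, and regression. Chen et al. (2025) give limits to learning for linear estimators. These studies concern unconstrained decisions. We know of no earlier optimality theorem among all rules for general feasible sets in this regime.

**Sample splitting.** Abadir et al. (2014) and Lam (2016) take eigenvectors from one subsample and variances from another. Our estimator builds on their idea. It pools eigenvectors into blocks and retains a full covariance matrix on one small subspace.

**Constraints and selection bias.** Jagannathan and Ma (2003) interpret constraints as shrinkage, and Fan et al. (2012) bound risk errors through gross exposure. Smith and Winkler (2006) show that posterior means remove selection bias in expectation when the prior is known. Theorem 4.1 removes it with high probability and without knowing the prior.

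**Eigenvector overlaps.** Proposition 3.1 is a weak form of eigenstate thermalization. Sharper results of this kind rely on local laws in more regular models (Bloemendal et al., 2016; Cipolloni et al., 2021). Our proof uses the Schwinger–Dyson identity on the orthogonal group (Collins et al., 2009) and turns it into a tail bound in the manner of Chatterjee (2007).

Section 2 states the problem, Section 3 analyzes the estimation error, and Section 4 defines the rule. Sections 5 and 6 give the optimality results, Section 7 discusses familiar portfolios, and Section 8 concludes. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|w\|_A=(w^\top Aw)^{1/2}$. Constants $c,C>0$ depend only on the numbers $p,b,\alpha$ of Section 2 and, in statements about utility, on $U,x_0,L$. All statements hold for $n$ above a threshold with the same dependence. An event has *overwhelming probability* if it fails with probability at most $\exp(-n^{1-o(1)})$, with the same uniformity. This property is preserved by intersecting polynomially many events.

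## 2 Setup

### 2.1 Return

The investor observes $n$ independent copies $(f_i,R_i)$ of
$$
R=Mf+\varepsilon,\qquad f\sim F,\qquad \varepsilon\sim N(0,\Sigma),
$$
where $R\in\mathbb R^K$, $f\in\mathbb R^p$, and $\varepsilon$ is independent of $f$. Both $F$ and $\theta=(M,\Sigma)$ are unknown. We call $p=1$, $f=1$, $M=\mu$ the *Gaussian case*. Other choices of $F$ allow skewed returns.

**Assumption 2.1 (Return model).** For fixed $p$ and $b\ge1$, we have $\|f\|\le b$ and $\mathbb E[ff^\top]\succeq b^{-1}I_p$, and $\theta$ belongs to
$$
\Theta_n=\{(M,\Sigma):\ \Sigma\succeq I_K,\ \operatorname{tr}\Sigma\le bn\}.
$$

The lower bound on $\Sigma$ fixes the unit of returns. The trace bound implies $K\le bn$ and permits eigenvalues of order $n$, as produced by pervasive latent factors. The matrix $M$ is unrestricted.

### 2.2 Portfolio Choice Problem

The feasible set $\mathcal W\subset\mathbb R^K$ is nonempty and compact, and it may change with $n$. The utility $U:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $\mathbb E|U(x+\sigma Z)|<\infty$ for all $x,\sigma$ and $Z\sim N(0,1)$. Put
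$$
\psi(x,\sigma)=\mathbb E\,U(x_0+x+\sigma Z),\qquad
V_\theta(w)=\mathbb E_\theta U(x_0+w^\top R)=\int\psi(w^\top Mf,\|w\|_\Sigma)\,dF(f).
$$
Let $e_\theta(w)=\|M^\top w\|+\|w\|_\Sigma$ denote the exposure of $w$. The next assumption is needed only for statements about expected utility.

**Assumption 2.2 (Exposure).** For a measurable set $\Theta\subset\Theta_n$ and a fixed $L\ge1$, one of the following holds on $\Theta\times\mathcal W$.

(a) $e_\theta(w)\le L$.

(b) $U$ is Lipschitz, $0\in\mathcal W$, $e_\theta(w)\le n^L$, and $V_\theta(w)\le L-e_\theta(w)/L$.

Part (b) admits very risky portfolios, provided that the investor dislikes them. For example, consider the Gaussian case with $\mu^\top\Sigma^{-1}\mu$ bounded and $\mathcal W\ni0$ of polynomial radius. Then (b) holds for every nonconstant Lipschitz $U$ that is bounded above, because $U(x_0+x)\le C-c\max(-x,0)$.

### 2.3 Expected Utility Regret

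A rule $\delta$ is a measurable, possibly randomized map from the observations to a portfolio $\widehat w\in\mathcal W$. Its expected regret is
$$
\mathcal R_n(\delta,\theta)=\max_{w\in\mathcal W}V_\theta(w)-\mathbb E_\theta V_\theta(\widehat w).
$$

### 2.4 Uncertainty

For a prior $H$, the Bayes and minimax values are
$$
\mathcal V_n^H=\inf_\delta\int\mathcal R_n(\delta,\theta)\,dH(\theta),\qquad
\mathcal V_n^{\mathrm{mm}}=\inf_\delta\sup_{\theta\in\Theta}\mathcal R_n(\delta,\theta).
$$
The rules in these infima may use $H$, $\Theta$, and $F$.

Fix $\alpha\in(0,1)$ and a known $K\times q$ matrix $B$ with $0\le q\le n^\alpha$. Its columns are directions with a special economic meaning, such as the equally weighted portfolio, industry indicators, or firm characteristics. Let $\mathbb G$ be the group of orthogonal matrices $O$ with $OB=B$, acting by
$$
O\theta=(OM,\ O\Sigma O^\top).
$$
A prior is *invariant* if this action preserves it. We evaluate rules under the class
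$$
\mathfrak H_n=\{H:\ H\le e^{n^\alpha}H_0\text{ for some invariant prior }H_0\text{ on }\Theta_n\}.
$$

An invariant prior can have any distribution of eigenvalues, any relation between means and variances, and any behavior along $B$. After restriction to $\Theta_n$, examples include:

- normal–inverse-Wishart priors with spherical scale;
- latent factor models with independent and identically distributed Gaussian loadings, when $B$ contains the vector of ones;
- priors with $\Sigma$ invariant and $\mu\mid\Sigma\sim N(0,g(\Sigma))$ for a scalar function $g$, as in Kozak et al. (2020).

## 3 Analyses of Estimation Error

We identify a small part of $\theta$ that determines the performance of every portfolio that can be computed from the data.

### 3.1 Spectral Blocks

Set
$$
m=\lfloor(\log n)^{1/10}\rfloor,\quad J=m^8,\quad h=4^{-J},\quad \rho=m^{-2},\quad k=\lceil n/\sqrt m\rceil,\quad \epsilon_n=m^{-1/4}.
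$$
Thus $h=n^{-o(1)}$, $k=o(n)$, and $\epsilon_n\to0$.

Let $D_0$ consist of the first $n-k$ observations and $D_1$ of the last $k$. Regress returns on factors in $D_0$. Let $Y$ be the least-squares estimate of $M$, and let $S$ be the residual cross-product matrix divided by $N=n-k-p$.

For an interval $I$, let $\Pi_I$ be the spectral projection of $S$ on $I$, and let $n_I$ be its rank. Dyadic intervals are those of the form $[i2^{-j},(i+1)2^{-j})$. A *bin* is a dyadic interval of length $h$ in $[0,m)$. A bin $\ell$ is *dense* if
$$
n_I\ge\rho N|I|\quad\text{for every dyadic }I\supseteq\ell\text{ of length }|I|\le1. \tag{1}
$$
For each dense bin, let $P_\ell$ be the orthogonal projection on
$$
\mathcal N_\ell=\{u\in\operatorname{ran}\Pi_\ell:\ Y^\top u=0,\ B^\top u=0\}.
$$
Since $n_\ell\ge\rho Nh=n^{1-o(1)}$, we have $\dim\mathcal N_\ell\ge n_\ell-p-q\ge n_\ell/2$.

Sums over $\ell$ always range over dense bins. Put $P_0=I_K-\sum_\ell P_\ell$, and define the *block average*
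$$
\mathcal A(M,\Sigma)=\Bigl(P_0M,\ \ P_0\Sigma P_0+\sum_\ell\frac{\operatorname{tr}(P_\ell\Sigma)}{\operatorname{tr}P_\ell}P_\ell\Bigr). \tag{2}
$$
Write $(\overline M,\overline\Sigma)=\mathcal A(M,\Sigma)$ at the true parameter. With overwhelming probability the rank of $P_0$ is $O(n/m)$, so $o(n)$ further observations suffice to estimate this pair.

### 3.2 The Error along a Chosen Portfolio

The ability of the likelihood to distinguish directions inside a bin is governed by
$$
\operatorname{osc}_\ell=\min_{a\in\mathbb R}\|\Pi_\ell\Sigma^{-1}\Pi_\ell-a\Pi_\ell\|.
$$
A reflection inside $\mathcal N_\ell$ changes the log-likelihood by at most $Nh\operatorname{osc}_\ell$. On the other hand, a uniform direction in $\mathcal N_\ell$ is atypical with probability exponentially small in $n_\ell$. Because $n_\ell$ is usually of order $Nh$, the trivial bound $\operatorname{osc}_\ell\le1$ does not show which effect dominates. The next proposition does.

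**Proposition 3.1 (Flatness on dense bins).** For every $\theta\in\Theta_n$, with overwhelming probability, every dense bin satisfies
$$
Nh\operatorname{osc}_\ell\le24\,m^{-4}n_\ell. \tag{3}
$$

Let $\mathbb O_\ell\subset\mathbb G$ be the group of orthogonal maps that act as the identity on $\mathcal N_\ell^\perp$.

**Proposition 3.2 (Only the block average matters).** Let $\theta$ have an invariant prior. Let $w$ be a random vector whose conditional law given $(D_0,\theta)$ is unchanged when $\theta$ is replaced by $O\theta$, for every dense $\ell$ and every $O\in\mathbb O_\ell$. Then, with overwhelming probability,
$$
|w^\top(\Sigma-\overline\Sigma)w|\le\frac Cm\|w\|_\Sigma^2,\qquad
\|(M-\overline M)^\top w\|\le\frac Cm\|w\|_\Sigma .
$$

The proofs are in Appendices B and C. The condition on $w$ holds for every function of $D_0$, however irregular.

## 4 The Block-Averaged Rule

### 4.1 Statement of the Rule

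Let $(\check M,\check\Sigma)$ be the least-squares estimate and the unbiased residual covariance computed from $D_1$. Let $\widehat F$ be the empirical distribution of the factors in $D_0$.

**Algorithm 1 (Block-averaged rule $\delta_n^\star$).**

1. Compute $Y$, $S$, and the projections $P_\ell$ and $P_0$ from $D_0$.
2. Set $(\widetilde M,\widetilde\Sigma)=\mathcal A(\check M,\check\Sigma)$.
3. Hold a maximizer $\widehat w^\star$ over $\mathcal W$ of
$$
\widetilde V(w)=\int\psi(w^\top\widetilde Mf,\|w\|_{\widetilde\Sigma})\,d\widehat F(f).
$$

If either regression is singular, set $(\widetilde M,\widetilde\Sigma)=(0,I_K)$. To break ties, draw $Q$ from Haar measure on $\mathbb G$ and take the maximizer for which $Qw$ is lexicographically smallest. Only step 3 uses $U$ and $\mathcal W$, and no step uses a prior.

### 4.2 Accuracy after Optimization

**Theorem 4.1 (Accuracy along every derived portfolio).** Suppose that Assumption 2.1 holds and $\theta\sim H\in\mathfrak H_n$. Let $w$ be any measurable function of $D_0$, $(\widetilde M,\widetilde\Sigma)$, and independent randomization. Then, with probability at least $1-e^{-n^\alpha}$,
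$$
\|(\widetilde M-M)^\top w\|+\bigl|\,\|w\|_{\widetilde\Sigma}-\|w\|_\Sigma\bigr|\le C\epsilon_n\|w\|_\Sigma. \tag{4}
$$

The proof is in Appendix C. An ordinary holdout sample evaluates portfolios that were chosen without looking at it. Theorem 4.1 also covers portfolios obtained by optimizing against the estimate. Thus (4) holds both for a competitor's portfolio and for $\widehat w^\star$, and the two can be ranked by $\widetilde V$.

## 5 Bayes Optimality

### 5.1 Matching Bounds

**Theorem 5.1 (Bayes optimality on every feasible set).** Under Assumptions 2.1 and 2.2, every $H\in\mathfrak H_n$ with $H(\Theta)=1$ satisfies
$$
\mathcal V_n^H\ \le\ \int\mathcal R_n(\delta_n^\star,\theta)\,dH(\theta)\ \le\ \mathcal V_{n-k}^H+C\epsilon_n. \tag{5}
$$
Moreover, $|\widetilde V(\widehat w^\star)-V_\theta(\widehat w^\star)|\le C\epsilon_n$ with probability at least $1-3e^{-n^\alpha}$. The constant does not depend on $K$, $B$, $F$, $\mathcal W$, or $H$.

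The proofs for this section are in Appendix D. By the second statement, the optimized value of $\widetilde V$ estimates the expected utility that the investor actually obtains.

Since the Bayes value is monotone in the sample size, the two ends of (5) can be far apart for only a few values of $n$.

**Corollary 5.2 (Equal sample sizes).** Fix the market, the feasible set, and the prior, and suppose that the conditions of Theorem 5.1 hold for $T\le n<2T$. Then
$$
\frac1T\sum_{n=T}^{2T-1}\Bigl(\int\mathcal R_n(\delta_n^\star,\theta)\,dH-\mathcal V_n^H\Bigr)\le C\epsilon_T.
$$
In particular, the summand is at most $\sqrt{\epsilon_T}$ for all but a fraction $C\sqrt{\epsilon_T}$ of these sample sizes.

Conditioning the prior gives a statement about individual parameters.

**Corollary 5.3 (Parameters at which the rule can be beaten).** Under Assumptions 2.1 and 2.2, let $H_0$ be an invariant prior on $\Theta$. Every rule $\delta$ based on $n-k$ observations satisfies
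$$
H_0\{\theta:\ \mathcal R_{n-k}(\delta,\theta)<\mathcal R_n(\delta_n^\star,\theta)-C\epsilon_n\}\le e^{-n^\alpha}.
$$

### 5.2 Discussion

The next example shows that the Bayes value can stay bounded away from zero, in which case the error $C\epsilon_n$ in (5) is of lower order. It also shows that the factor $e^{n^\alpha}$ in the definition of $\mathfrak H_n$ cannot be replaced by $e^{Cn}$, whatever rule is used.

**Proposition 5.4 (Sharpness of the class of priors).** Consider the Gaussian case with $K=n$, $\Sigma=I_K$, $U(x)=x$, and $\mathcal W$ the unit ball. Under $H_0$, let $\mu$ be uniform on the unit sphere. Then $\mathcal V_n^{H_0}>1/6$. For every rule there is a prior $H\le5^nH_0$ under which its integrated regret exceeds $1/6$, while a constant portfolio has regret at most $1/8$.

## 6 Minimax Optimality

When the constraints share the symmetry of the parameter set, the expected regret of the rule is constant on each orbit of $\mathbb G$. Bayes optimality then implies minimax optimality.

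**Theorem 6.1 (Minimax optimality).** Suppose that Assumptions 2.1 and 2.2 hold and that $\Theta$ and $\mathcal W$ are invariant under $\mathbb G$. Then
$$
\mathcal V_n^{\mathrm{mm}}\ \le\ \sup_{\theta\in\Theta}\mathcal R_n(\delta_n^\star,\theta)\ \le\ \mathcal V_{n-k}^{\mathrm{mm}}+C\epsilon_n.
$$
Corollary 5.2 holds with worst-case regret and $\mathcal V_n^{\mathrm{mm}}$ in place of their Bayes counterparts.

The proof is in Appendix D. Invariant constraints are those expressed through $B^\top w$ and $\|w\|$. They include a budget, limits on industry or characteristic exposures, and a Euclidean bound on leverage. The rule does not use $\Theta$, so it adapts to every such parameter set. We do not claim minimax optimality for feasible sets that are not invariant.

## 7 Relationship to Existing Portfolios

### 7.1 Constrained Minimum Variance

The variance of a diversified portfolio can tend to zero, which makes a relative guarantee more useful than an additive one.

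**Corollary 7.1 (Minimum variance under any constraint).** Consider the Gaussian case under Assumption 2.1, with $\theta\sim H\in\mathfrak H_n$. Let $\widehat w$ be a measurable minimizer of $w^\top\widetilde\Sigma w$ over a compact set $\mathcal W$. For every portfolio $w\in\mathcal W$ computed from $D_0$,
$$
\Pr\bigl(\widehat w^\top\Sigma\widehat w\le(1+C\epsilon_n)\,w^\top\Sigma w\bigr)\ge1-2e^{-n^\alpha}.
$$

This follows by applying (4) to both portfolios and using $\|\widehat w\|_{\widetilde\Sigma}\le\|w\|_{\widetilde\Sigma}$. The corollary covers the long-only problem of Jagannathan and Ma (2003). It also covers the cardinality limits, minimum positions, issuer limits, and round lots listed by Kato (2026). Under these priors, the covariance estimate need not be retuned when the constraints change.

### 7.2 The Sample Mean–Variance Portfolio

The sample moments cannot replace steps 1 and 2. Take the Gaussian case with $\mu=0$, $\Sigma=I_K$, $K=\lfloor n/2\rfloor$, $x_0=0$, $U(x)=-e^{-x}$, and $\mathcal W$ the unit ball. The point mass at this parameter is invariant and has Bayes value zero, so the regret of $\delta_n^\star$ vanishes.

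The sample rule maximizes $w^\top\bar R-\|w\|^2_{\widehat\Sigma}/2$. With probability tending to one, $\|\widehat\Sigma\|\le3$, and the feasible point $\bar R/3$ has objective at least $\|\bar R\|^2/6$. The maximizer therefore has norm at least $\|\bar R\|/6$. Since $\|\bar R\|^2\to1/2$, its expected regret is at least $1/144-o(1)$.

## 8 Conclusion

With many assets, one estimate of the return distribution serves investors with different utilities and different constraints. Under nearly invariant priors, no rule improves on maximizing the estimated expected utility, up to a vanishing fraction of the sample. The optimized value also predicts the investor's true expected utility. Optimality at every single sample size, polynomial error bounds, and non-Gaussian residuals remain open.

## Appendix A. Bounds from the Two Samples

We use two published inequalities.

**(G)** If $G$ is an $r\times s$ standard Gaussian matrix and $x>0$, then with probability at least $1-2e^{-x^2/2}$, every unit vector $u\in\mathbb R^s$ satisfies $\sqrt r-\sqrt s-x\le\|Gu\|\le\sqrt r+\sqrt s+x$ (Davidson and Szarek, 2001, Theorem II.13).

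**(S)** If $z$ is uniform on the unit sphere of $\mathbb R^d$ and $g$ is 1-Lipschitz, then $\Pr(|g(z)-\mathbb Eg(z)|>t)\le2e^{-cdt^2}$ for an absolute constant $c$ (Vershynin, 2018, Theorem 5.1.4).

Let $\Phi_0$ and $\Phi_1$ be the matrices whose rows are the factors in $D_0$ and $D_1$. Put $P=I_K-P_0$, and let $W_1$ denote the 1-Wasserstein distance.

**Lemma A.1.** For every $\theta\in\Theta_n$, the following hold with overwhelming probability.

(i) $\Phi_0^\top\Phi_0\succeq cnI_p$, $\ \Phi_1^\top\Phi_1\succeq ckI_p$, and $W_1(\widehat F,F)\le\epsilon_n$.

(ii) $\operatorname{rank}P_0\le Cn/m$.

(iii) $\|P\Sigma P\|\le Cm$ and $\|PM\|\le C\sqrt m$.

(iv) For all $w\in\mathbb R^K$,
$$
|w^\top(\widetilde\Sigma-\overline\Sigma)w|\le C\epsilon_n\|w\|_{\overline\Sigma}^2,\qquad
\|(\widetilde M-\overline M)^\top w\|\le C\epsilon_n\|w\|_{\overline\Sigma}.
$$

*Proof.* (i) The first two bounds follow from Hoeffding's inequality applied to each entry. For the third, partition the ball of radius $b$ into at most $(C/\epsilon_n)^p$ cells of diameter at most $\epsilon_n/2$, and apply Hoeffding's inequality to each cell frequency.

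Now condition on factors satisfying (i). Normal regression theory gives
$$
S=\Sigma^{1/2}G^\top G\,\Sigma^{1/2}/N,\qquad Y-M=\Sigma^{1/2}G'(\Phi_0^\top\Phi_0)^{-1/2},
$$
where $G$ and $G'$ are standard Gaussian matrices of sizes $N\times K$ and $K\times p$. By (G) and $K\le bn$, both have norm at most $C\sqrt n$ with overwhelming probability.

(ii) We have $\operatorname{tr}S\le\|G\|^2\operatorname{tr}\Sigma/N\le Cn$. Hence at most $Cn/m$ eigenvalues of $S$ lie outside $[0,m)$.

The bins that are not dense are covered by the maximal dyadic intervals of length at most one that violate (1). These intervals are disjoint subsets of $[0,m)$, so together they contain at most $\rho Nm\le n/m$ eigenvalues.

Finally, each of the at most $m/h$ dense bins contributes at most $p+q$ dimensions to $P_0$. Their total is at most $n^{\alpha+o(1)}$.

(iii) Let $\mathcal H$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $16b$. Then $\dim\mathcal H\le n/16\le N/4$, and (G) gives $\|Gu\|\ge\sqrt N\|u\|/4$ on $\mathcal H$. Write $u=u_1+u_2$ with $u_1\in\mathcal H$ and $u_2\perp\mathcal H$. Then
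$$
\|u\|_S\ge\tfrac14\|u_1\|_\Sigma-C\|u_2\|_\Sigma,\qquad \|u_2\|_\Sigma\le4\sqrt b\,\|u\|.
$$
Therefore $\|u\|_\Sigma\le C(\|u\|_S+\|u\|)$. On the range of $P$ we have $\|u\|_S^2\le m\|u\|^2$, which proves the first bound. Since $PY=0$,
$$
\|PM\|\le\|P\Sigma^{1/2}\|\,\|\Sigma^{-1/2}(M-Y)\|\le C\sqrt m.
$$

(iv) Condition also on a sample $D_0$ satisfying (ii). Let the columns of $W$ be a basis of $\operatorname{ran}P_0$ with $W^\top\Sigma W=I$. Then $(k-p)W^\top\check\Sigma W$ is a standard Wishart matrix with $k-p$ degrees of freedom, and $W^\top(\check M-M)(\Phi_1^\top\Phi_1)^{1/2}$ is standard Gaussian. Applying (G) with $x=\sqrt{n/m}$ gives
$$
\|W^\top\check\Sigma W-I\|+\|W^\top(\check M-M)\|\le C\sqrt{n/(mk)}\le C\epsilon_n.
$$
Each ratio $\operatorname{tr}(P_\ell\check\Sigma)/\operatorname{tr}(P_\ell\Sigma)$ is a convex combination of at most $K$ variables distributed as $\chi^2_{k-p}/(k-p)$. By (G) with $s=1$ and a union bound, all these ratios are within $C\epsilon_n$ of one. The claim follows from (2) and $\|P_0w\|_\Sigma\le\|w\|_{\overline\Sigma}$. ∎

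## Appendix B. Proof of Proposition 3.1

Put $\Omega=\Sigma^{-1}$, so that $\|\Omega\|\le1$. If $n_\ell>JNh$, then $Nh\operatorname{osc}_\ell\le n_\ell/J$, and (3) holds. For the remaining dense bins we prove
$$
\operatorname{osc}_\ell\le\frac{24}{\rho J}. \tag{6}
$$
This implies (3), because $Nh\le n_\ell/\rho$ and $\rho^2J=m^4$.

**Randomizing the orientation.** Given factors with $\Phi_0$ of full rank, we can write $S=X^\top X/N$, where $X$ has $N$ independent $N(0,\Sigma)$ rows. The event in the proposition is unchanged by simultaneous conjugation of $S$ and $\Sigma$. Its probability is therefore the same for all orthogonal conjugates of $\Sigma$.

We may thus take $\Omega=O^\top\Omega_0O$, with $\Omega_0$ fixed and $O$ Haar distributed on the full orthogonal group, and condition on $X$. The conditional density of $O$ is proportional to
$$
\Lambda(O)=\exp\bigl(-\tfrac N2\operatorname{tr}(\Omega S)\bigr).
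$$
In the rest of this appendix, expectations and probabilities refer to this density.

Fix a dense bin $\ell$ with midpoint $\lambda$ and with $n_\ell\le JNh$. Fix orthonormal vectors $u,v\in\operatorname{ran}\Pi_\ell$, and put $\xi=u^\top\Omega v$.

**An identity at each scale.** For $1\le j\le J$, let $I_j\supset\ell$ be the dyadic interval of length $2^{-j}$. Put $\Pi'_j=\Pi_{I_j}-uu^\top-vv^\top$. By (1), its rank satisfies
$$
d_j=n_{I_j}-2\ge\rho N2^{-j}/2.
$$
Choose an orthonormal basis $e_1,\dots,e_{d_j}$ of its range, and put $E_i=e_iu^\top-ue_i^\top$. Let $\partial_i$ denote differentiation at $t=0$ along $O\mapsto Oe^{tE_i}$.

Since $e^{tE_i}u=u\cos t+e_i\sin t$ and $e^{tE_i}v=v$,
$$
\partial_i\xi=e_i^\top\Omega v,\qquad \partial_i^2\xi=-\xi.
$$
Since $\partial_i\Omega=\Omega E_i-E_i\Omega$ and $S\Omega-\Omega S$ is antisymmetric,
$$
\partial_i\log\Lambda=N\,e_i^\top(S\Omega-\Omega S)u.
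$$
Invariance of Haar measure gives $\int\partial_i(e^{s\xi}\,\partial_i\xi\,\Lambda)\,dO=0$ for every $s\ge0$. Summing over $i$ yields
$$
d_j\,\mathbb E[\xi e^{s\xi}]
=\mathbb E\Bigl[e^{s\xi}\Bigl(s\|\Pi_j'\Omega v\|^2+N\langle\Pi_j'\Omega v,(S\Omega-\Omega S)u\rangle\Bigr)\Bigr]. \tag{7}
$$

**Summing over scales.** Define a measure on the line by
$$
\nu(I)=\tfrac12\bigl(\|\Pi_I\Omega u\|^2+\|\Pi_I\Omega v\|^2\bigr).
$$
Its total mass is at most one. Write $(S\Omega-\Omega S)u=(S-\lambda)\Omega u-\Omega(S-\lambda)u$. The inner product in (7) then equals
$$
\langle\Pi_{I_j}\Omega v,(S-\lambda)\Omega u\rangle
-\langle(S-\lambda)(uu^\top+vv^\top)\Omega v,\Omega u\rangle
-\langle\Pi_j'\Omega v,\Omega(S-\lambda)u\rangle.
$$
The operator $S-\lambda$ has norm at most $h/2$ on $\operatorname{ran}\Pi_\ell$, so each of the last two terms is at most $h/2$ in absolute value. Expanding the first term in an eigenbasis of $S$ bounds the whole expression by
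$$
r_j=\int_{I_j}|x-\lambda|\,\nu(dx)+h.
$$
If $x\in I_j$, then $2^j|x-\lambda|\le1$. Summing a geometric series for each $x$ gives, for every $O$,
$$
\sum_{j=1}^J2^jr_j\le2\nu(\mathbb R)+2^{J+1}h\le3. \tag{8}
$$
The important feature of (8) is that its right side does not grow with $J$.

Divide (7) by $d_j$, average over $j$, and use (8). We obtain
$$
\mathbb E[\xi e^{s\xi}]\le(\gamma+\tau s)\,\mathbb Ee^{s\xi},\qquad
\gamma=\frac6{\rho J},\quad \tau=\frac{2^{J+1}}{\rho N}.
$$
Integrating in $s$ gives $\log\mathbb Ee^{s\xi}\le\gamma s+\tau s^2/2$. Hence
$$
\Pr(\xi>2\gamma)\le e^{-\gamma^2/(2\tau)}=\exp\Bigl(-\frac{9\cdot2^J}{\rho J^2}\,Nh\Bigr). \tag{9}
$$

**Passing to the operator norm.** Let $a$ be the midpoint of the extreme eigenvalues of the compression of $\Omega$ to $\operatorname{ran}\Pi_\ell$, and let $z_+,z_-$ be corresponding orthonormal eigenvectors. Put $A=\Pi_\ell\Omega\Pi_\ell-a\Pi_\ell$, so that $\|A\|=\operatorname{osc}_\ell$.

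Every orthonormal pair in $\operatorname{ran}\Pi_\ell$ satisfies $u^\top\Omega v=u^\top Av$, and the pair $(z_+\pm z_-)/\sqrt2$ attains the value $\|A\|$. If an orthonormal pair is within $1/4$ of this pair in each component, its value is at least $\|A\|/2$.

By the volume bound, the set of orthonormal pairs has a $1/4$-net in this sense, contained in the set, of size at most $9^{2n_\ell}\le e^{5JNh}$. The net depends only on $X$. By (9), inequality (6) fails with conditional probability at most
$$
\exp\Bigl(5JNh-\frac{9\cdot2^J}{\rho J^2}Nh\Bigr)\le e^{-Nh}.
$$
There are $m/h$ bins, and $Nh=n^{1-o(1)}$. A union bound completes the proof. ∎

## Appendix C. Proofs of Accuracy along a Chosen Portfolio

### C.1 Proof of Proposition 3.2

Let $H_0$ be the invariant prior. Write $w_0=P_0w$, $w_\ell=P_\ell w$, and $\sigma_\ell^2=\operatorname{tr}(P_\ell\Sigma)/\operatorname{tr}P_\ell$. Set $t=C_1m^{-2}$, where $C_1$ is a large absolute constant.

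We first show that, with overwhelming probability, every dense bin satisfies
$$
\bigl|w_\ell^\top\Sigma w_\ell-\sigma_\ell^2\|w_\ell\|^2\bigr|\le t\,\|P_\ell\Sigma P_\ell\|\,\|w_\ell\|^2, \tag{10}
$$
$$
|w_\ell^\top g|\le t\,\|w_\ell\|\,\|P_\ell g\|, \tag{11}
$$
where $g$ ranges over the $p$ columns of $M$ and the vector $g_\ell=\Sigma(w+w_0-w_\ell)$.

**The cost of a reflection.** Fix $D_0$ with $\Phi_0$ of full rank, and fix a dense bin $\ell$ with midpoint $\lambda$. The likelihood is proportional to
$$
\Lambda(\theta)=(\det\Sigma)^{-(n-k)/2}\exp\Bigl(-\tfrac12\operatorname{tr}\bigl[\Sigma^{-1}\bigl(NS+(Y-M)\Phi_0^\top\Phi_0(Y-M)^\top\bigr)\bigr]\Bigr).
$$
Let $Q=I_K-2zz^\top$ for a unit vector $z\in\mathcal N_\ell$. Since $QY=Y$,
$$
\log\Lambda(Q\theta)-\log\Lambda(\theta)=-\tfrac N2\operatorname{tr}\bigl[\Sigma^{-1}(QSQ-S)\bigr].
$$
With $S_\ell=(S-\lambda)\Pi_\ell$, we have $QSQ-S=QS_\ell Q-S_\ell$. This matrix is supported on $\operatorname{ran}\Pi_\ell$ and has trace zero. Its trace norm equals that of $2(zz^\top S_\ell-S_\ell zz^\top)$, which is at most $4\|S_\ell\|\le2h$. Therefore
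$$
|\log\Lambda(Q\theta)-\log\Lambda(\theta)|\le Nh\operatorname{osc}_\ell. \tag{12}
$$
Put $\kappa=24m^{-4}n_\ell$, and let $\mathcal T$ be the set of $\theta$ with $Nh\operatorname{osc}_\ell\le\kappa$. This set is invariant under $\mathbb O_\ell$.

**Comparison with a uniform direction.** Let $\mathcal F$ be the set of pairs $(\theta,w)$ that violate (10) or (11) for this bin. Fix $\theta\in\mathcal T$ and $w$. We may suppose that $w_\ell\ne0$, since otherwise no violation occurs.

Let $O$ be Haar distributed on $\mathbb O_\ell$. The vector $w+w_0-w_\ell$ is orthogonal to $\mathcal N_\ell$, so $O$ fixes it. Replacing $\theta$ by $O\theta$ therefore replaces each $g$ by $Og$. It leaves $\sigma_\ell^2$ and the right sides of (10) and (11) unchanged.

It follows that the event $(O\theta,w)\in\mathcal F$ depends on $O$ only through $\zeta=O^\top w_\ell/\|w_\ell\|$. It is the event that
$$
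|\zeta^\top\Sigma\zeta-\sigma_\ell^2|>t\|P_\ell\Sigma P_\ell\|\quad\text{or}\quad|\zeta^\top g|>t\|P_\ell g\|\ \text{ for some }g.
$$
The vector $\zeta$ is uniform on the unit sphere of $\mathcal N_\ell$. By (S), this event has Haar probability at most $2(p+2)e^{-cn_\ell t^2}$.

Let $\overline\Lambda(z)$ be the Haar average of $\Lambda(O\theta)$ given $\zeta=z$. For distinct unit vectors $z,z'\in\mathcal N_\ell$, let $Q\in\mathbb O_\ell$ be the reflection exchanging them. The map $O\mapsto OQ$ sends the conditional Haar law given $\zeta=z$ to the conditional Haar law given $\zeta=z'$.

Also, $OQ\theta=(OQO^\top)(O\theta)$, where $OQO^\top$ is a reflection in $\mathcal N_\ell$ and $O\theta\in\mathcal T$. Thus (12) gives $\overline\Lambda(z)\le e^\kappa\overline\Lambda(z')$. Averaging over $z'$ gives $\overline\Lambda(z)\le e^\kappa\int\Lambda(O\theta)\,dO$. Hence
$$
\int\Lambda(O\theta)\mathbf 1_{\mathcal F}(O\theta,w)\,dO\le\eta\int\Lambda(O\theta)\,dO,\qquad
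\eta=2(p+2)e^{\kappa-cn_\ell t^2}. \tag{13}
$$
Choose $C_1$ with $cC_1^2\ge25$. Then $\eta\le2(p+2)\exp(-m^{-6}Nh)$.

**Integration under the prior.** Let $\Gamma(dw\mid\theta)$ be the conditional law of $w$ for the fixed $D_0$. The prior $H_0$, the set $\mathcal T$, and the kernel $\Gamma$ are all unchanged by $\theta\mapsto O\theta$ for $O\in\mathbb O_\ell$. By (13),
$$
\begin{aligned}
&\int_{\mathcal T}\!\int\Lambda(\theta)\mathbf 1_{\mathcal F}(\theta,w)\,\Gamma(dw\mid\theta)\,H_0(d\theta)\\
&\qquad=\int_{\mathcal T}\!\int\!\int\Lambda(O\theta)\mathbf 1_{\mathcal F}(O\theta,w)\,dO\,\Gamma(dw\mid\theta)\,H_0(d\theta)
\ \le\ \eta\int\Lambda\,dH_0.
\end{aligned}
$$
So the posterior probability that $\theta\in\mathcal T$ and $(\theta,w)\in\mathcal F$ is at most $\eta$. A union bound over the bins, together with Proposition 3.1, proves (10) and (11).

**Adding the bins.** Expanding $w=w_0+\sum_\ell w_\ell$ gives
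$$
w^\top(\Sigma-\overline\Sigma)w=\sum_\ell\bigl(w_\ell^\top\Sigma w_\ell-\sigma_\ell^2\|w_\ell\|^2\bigr)+\sum_\ell w_\ell^\top g_\ell.
$$
Use (10), (11), the identity $w+w_0=2w-Pw$, and the Cauchy–Schwarz inequality over $\ell$. The absolute value of the display is at most
$$
t\bigl(2\|P\Sigma P\|\,\|w\|^2+\|w\|\,\|P\Sigma(2w-Pw)\|\bigr).
$$
We have $\|w\|\le\|w\|_\Sigma$ and $\|P\Sigma w\|\le\|P\Sigma P\|^{1/2}\|w\|_\Sigma$. By Lemma A.1(iii), this is at most $Ctm\|w\|_\Sigma^2\le Cm^{-1}\|w\|_\Sigma^2$.

For a column $g$ of $M$, the corresponding entry of $(M-\overline M)^\top w$ is $\sum_\ell w_\ell^\top g$. Its absolute value is at most $t\|w\|\,\|Pg\|\le Ct\sqrt m\,\|w\|_\Sigma$. ∎

### C.2 Proof of Theorem 4.1

First let the prior be invariant. Fix $D_0$ and $O\in\mathbb O_\ell$. Replacing $\theta$ by $O\theta$ changes $(\check M,\check\Sigma)$ in law to $(O\check M,O\check\Sigma O^\top)$. Since $P_0O=P_0$ and $O$ commutes with every $P_{\ell'}$, the two pairs have the same block average.

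The conditional law of $w$ is therefore unchanged, and Proposition 3.2 applies. Combining it with Lemma A.1(iv) gives (4) with overwhelming probability. In particular, (4) fails with probability at most $e^{-2n^\alpha}$.

Passing to a prior $H\le e^{n^\alpha}H_0$ multiplies the failure probability by at most $e^{n^\alpha}$. ∎

## Appendix D. Proofs of Bayes and Minimax Optimality

*Proof of Theorem 5.1.* The left inequality in (5) holds by definition.

The function $\psi$ is finite and concave on $\mathbb R^2$, hence locally Lipschitz. Under Assumption 2.2(b) it is globally Lipschitz. In either case, if $w\in\mathcal W$ satisfies (4) and $W_1(\widehat F,F)\le\epsilon_n$, then
$$
|\widetilde V(w)-V_\theta(w)|\le C\epsilon_n\,e_\theta(w). \tag{14}
$$

Under (a), let $A_0$ be one plus a uniform bound on $|V_\theta(w)|$. Under (b), let $A_0=L$. In both cases, $g_\theta(w)=A_0-V_\theta(w)$ satisfies
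$$
e_\theta(w)/L\le g_\theta(w)\le Cn^L.
$$
There is also a fixed $w^\circ\in\mathcal W$ with $g_\theta(w^\circ)\le C$ on $\Theta$: any feasible point under (a), and zero under (b).

Let $w$ be the output of any rule applied to $D_0$. By Theorem 4.1 and Lemma A.1(i), inequality (14) holds for both $w$ and $\widehat w^\star$ with probability at least $1-3e^{-n^\alpha}$. On this event, $\widetilde V(\widehat w^\star)\ge\widetilde V(w)$ implies
$$
(1-C\epsilon_n)\,g_\theta(\widehat w^\star)\le(1+C\epsilon_n)\,g_\theta(w). \tag{15}
$$
Taking expectations over $\theta\sim H$ and the data gives
$$
\mathbb Eg_\theta(\widehat w^\star)\le(1+C\epsilon_n)\,\mathbb Eg_\theta(w)+Cn^Le^{-n^\alpha}.
$$
Now take the infimum over rules. The infimum of $\mathbb Eg_\theta(w)$ is at most $C$, by comparison with $w^\circ$. Subtracting $\mathbb E\min_{\mathcal W}g_\theta$ from both sides proves (5).

With $w=w^\circ$, inequality (15) bounds $e_\theta(\widehat w^\star)$ by a constant. Then (14) gives the second statement. ∎

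*Proof of Corollary 5.2.* The sequence $\mathcal V_n^H$ is nonincreasing, because a rule can discard observations. It lies in $[0,C]$, by comparison with $w^\circ$.

Let $k^*$ be the largest value of $k$ for $T\le n<2T$. Then $k^*\le C\epsilon_T^2T$, and telescoping gives
$$
\sum_{n=T}^{2T-1}\bigl(\mathcal V_{n-k^*}^H-\mathcal V_n^H\bigr)\le Ck^*.
$$
Together with (5), this proves the averaged bound. The summands are nonnegative, so Markov's inequality gives the last claim. ∎

*Proof of Corollary 5.3.* If the displayed set had mass above $e^{-n^\alpha}$, conditioning $H_0$ on it would give a prior in $\mathfrak H_n$. Under that prior, the rule $\delta$ would contradict (5). ∎

*Proof of Proposition 5.4.* The sample mean is sufficient and has law $N(\mu,I_n/n)$. The capacity bound for the Gaussian channel shows that the mutual information between $\mu$ and any portfolio $\widehat w$ is at most $(n/2)\log2$.

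For an independent uniform unit vector $\mu'$ and $s>0$, we have $\mathbb Ee^{s\widehat w^\top\mu'}\le e^{s^2/(2n)}$. The variational inequality for relative entropy gives
$$
s\,\mathbb E[\widehat w^\top\mu]\le\tfrac n2\log2+\frac{s^2}{2n}.
$$
Optimizing over $s$ shows that the integrated regret is at least $1-\sqrt{\log2}>1/6$.

For a unit vector $e$, let $H_e$ be $H_0$ conditioned on $\|\mu-e\|\le1/2$. At most $5^n$ such caps are needed to cover the sphere, so $H_e\le5^nH_0$. Under $H_e$, the portfolio $e$ has regret $\|\mu-e\|^2/2\le1/8$.

The average of $H_e$ over uniform $e$ is $H_0$. Hence every rule has integrated regret above $1/6$ under some $H_e$. ∎

*Proof of Theorem 6.1.* Multiplying all returns by $O\in\mathbb G$ conjugates $P_0$ and each $P_\ell$ by $O$. It therefore maps $(\widetilde M,\widetilde\Sigma)$ to $(O\widetilde M,O\widetilde\Sigma O^\top)$. Since $\mathcal W$ is invariant and ties are broken with Haar measure, the output changes in law to $O\widehat w^\star$. Thus $\mathcal R_n(\delta_n^\star,\cdot)$ is constant on orbits.

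For $\theta\in\Theta$, let $H_\theta$ be the law of $O\theta$ with $O$ Haar distributed on $\mathbb G$. Theorem 5.1 gives
$$
\mathcal R_n(\delta_n^\star,\theta)=\int\mathcal R_n(\delta_n^\star,\cdot)\,dH_\theta\le\mathcal V_{n-k}^{H_\theta}+C\epsilon_n\le\mathcal V_{n-k}^{\mathrm{mm}}+C\epsilon_n.
$$
Taking the supremum over $\theta$ proves the bound. The sequence $\mathcal V_n^{\mathrm{mm}}$ is also nonincreasing and lies in $[0,C]$, so the proof of Corollary 5.2 applies to it. ∎
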